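# Convergence of a proximal decomposition algorithm with unbounded waiting times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the decomposition algorithm of Lucidi, Palagi, Risi and Sciandrone for minimization under one linear equality and bounds. Its limit points are known to be stationary when every violating pair of variables enters the working set within a fixed number of iterations. We allow a nondecreasing waiting time $\mu(k)$ at iteration $k$. Assume that the iterates are bounded, that the gradient is locally Lipschitz, and that a weak Łojasiewicz inequality holds, as it does for analytic, semialgebraic and convex objectives. We prove that every limit point is stationary whenever $\mu(k)=o\big(\sum_{t\le k}\mu(t)^{-2}\big)$, and in particular whenever $\mu(k)=o(k^{1/3})$. For waiting times specified up to a constant factor, this condition is also necessary, already for one indefinite quadratic program in nine variables. For arbitrary smooth objectives, no unbounded waiting time can be allowed.

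**Keywords** Decomposition methods · Working set selection · Proximal point modification · Łojasiewicz inequality · Nonconvex optimization

## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad a'x=b,\quad l\le x\le u, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, all $a_i$ are nonzero, and the bounds $l<u$ may be infinite. Support vector machine training leads to convex quadratic instances. Indefinite kernels and the maximum clique problem lead to nonconvex ones.

A decomposition method changes only the variables in a small *working set* at each iteration. Lucidi, Palagi, Risi and Sciandrone [6] introduced such a method, called DAM, with a proximal term in its subproblems. Their main result [6, Proposition 6] states that all limit points are Karush–Kuhn–Tucker (KKT) points, provided that each pair of indices violating the KKT conditions is selected within a fixed number $M$ of iterations.

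Later work on (1) has treated selection based on the gradient [2, 10, 13], random selection [8], and almost cyclic sweeps of fixed length [4, 5]. The Łojasiewicz analysis of nonconvex block methods on product sets in [14] also assumes a bounded time between visits to a block. Unbounded times are classical under convexity: see the free-steering methods in [7] and the quasi-cyclic order of Tseng and Bertsekas [12]. The unbounded delays of asynchronous methods [11] are a different notion, since they measure the age of the data used in an update.

We determine how far the constant $M$ can be relaxed without convexity and without changing the algorithm. Let $\mu(k)$ be a nondecreasing bound on the waiting time at iteration $k$, and put

$$\Lambda(k)=\sum_{t=0}^{k}\frac1{\mu(t)^2}.$$

Our main result (Proposition 5) assumes bounded iterates, a locally Lipschitz gradient, and the inequality (2) below, which holds for all analytic, semialgebraic or convex objectives. It states that every limit point is a KKT point if

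$$\lim_{k\to\infty}\frac{\mu(k)}{\Lambda(k)}=0. \tag{$*$}$$

Moreover, the objective values approach their limit at the rate $O(1/\Lambda(k))$, and the KKT violation of the last iterate is $O(\sqrt{\mu(k)/\Lambda(k)})$. Condition $(*)$ holds for $\mu(k)=o(k^{1/3})$, so all but a vanishing fraction of the working sets may be chosen arbitrarily. We also give a version for Hölder gradients.

We then prove converse results, with waiting times understood up to a constant factor.

- For every $\mu$ violating $(*)$, the algorithm can have a nonstationary limit point on one fixed quadratic program with a compact feasible set.
- On the same program, the rate $1/\Lambda(k)$ is attained for every $\mu$ with $\Lambda(k)\to\infty$.
- For every unbounded $\mu$, the algorithm can have a nonstationary limit point with a $C^\infty$ objective. Hence any extension of [6] to growing waiting times must restrict the objective.

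We know of no earlier characterization of this kind for a nonconvex decomposition method.

Section 2 contains notation and two auxiliary facts, and Sect. 3 the convergence analysis. Section 4 gives the converse results.

## 2 Notation and preliminary results

After the substitution $x_i\mapsto a_ix_i$ we may assume that the feasible set is

$$\mathcal F=\Big\{x:\ \sum_i x_i=b,\ l\le x\le u\Big\}.$$

The proximal term $\tau\|d\|^2$ of [6] then becomes $\sum_i\tau_id_i^2$, with $\tau_i=\tau/a_i^2>0$. We write $\tau_-$ and $\tau_+$ for the least and the greatest of these weights. The coordinate vectors are $e_i$, the Euclidean projection onto $\mathcal F$ is $P$, and the normal cone to $\mathcal F$ at $y$ is $\mathcal N(y)$.

A pair $(i,j)$ is *violating* at $x\in\mathcal F$ if $x_i<u_i$, $x_j>l_j$ and $\nabla_if(x)<\nabla_jf(x)$. A feasible point is a KKT point exactly when it has no violating pair [6, Proposition 2]. For $\gamma>0$ let

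$$\omega_\gamma(x)=\max_{i,j}\ \min\big\{u_i-x_i,\ x_j-l_j,\ \gamma(\nabla_jf(x)-\nabla_if(x))\big\},\qquad \omega=\omega_1 ,$$

where $i=j$ is allowed. A measure of this type is used by Beck [2]. The function $\omega$ is continuous and nonnegative on $\mathcal F$, and its zeros are the KKT points.

The two propositions of this section are proved in the Appendix.

**Proposition 1** *For $x\in\mathcal F$ and $\gamma>0$ we have $\|P(x-\gamma\nabla f(x))-x\|\le 2n\,\omega_\gamma(x)$.*

Let $\sigma(y)=\operatorname{dist}(0,\nabla f(y)+\mathcal N(y))$. We say that the problem has *property* (L) if every $\bar x\in\mathcal F$ has a neighborhood $U$ and a constant $c>0$ such that

$$f(y)-f(\bar x)\le c\,\sigma(y)\qquad\text{for all }y\in U\cap\mathcal F. \tag{2}$$

**Proposition 2** *Property* (L) *holds in each of the following cases:*

(i) *$f$ is convex on $\mathcal F$;*

(ii) *the sum of $f$ and the indicator function of $\mathcal F$ has the Kurdyka–Łojasiewicz property;*

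(iii) *$f$ is real analytic or semialgebraic.*

## 3 The decomposition algorithm with growing waiting times

We first recall the method of [6]. Throughout, we consider runs that do not terminate.

**Algorithm DAM.** Choose $x^0\in\mathcal F$. For $k=0,1,\dots$:

1. Choose a working set $W^k\subseteq\{1,\dots,n\}$.
2. Take as $x^{k+1}$ any stationary point of the following subproblem whose objective value is at most $f(x^k)$:

$$\min\Big\{f(x)+\sum_i\tau_i(x_i-x_i^k)^2:\ x\in\mathcal F,\ x_i=x_i^k\text{ for }i\notin W^k\Big\}. \tag{3}$$

The values $f(x^k)$ are nonincreasing. If the sequence has a limit point, they converge to a finite number $\bar f$, which is the value of $f$ at every limit point. We then write $r_k=f(x^k)-\bar f\ge0$.

**Working set selection condition** A *waiting function* is a nondecreasing map $\mu:\{0,1,\dots\}\to\{1,2,\dots\}$.

> **WSS($\mu$).** For every $k$, each pair that is violating at $x^k$ is contained in some $W^t$ with $k\le t<k+\mu(k)$.

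The condition of [6] is the case $\mu\equiv M+1$.

For an example with unbounded $\mu$, fix a finite list of working sets that covers all pairs, and a number $p\in(1,3/2)$. Run through the list cyclically at the iterations $\lfloor t^p\rfloor$, $t=1,2,\dots$. Choose all other working sets freely, for instance among variables whose data are in the cache. Only $O(k^{1/p})$ of the first $k$ choices are prescribed, and WSS($\mu$) holds with $\mu(k)=O(k^{1-1/p})=o(k^{1/3})$.

**Convergence analysis** In the rest of this section $\{x^k\}$ is generated by DAM and satisfies WSS($\mu$). Constants may depend on the problem and on the sequence. Define

$$\rho_k=\sum_{t=k}^{k+\mu(k)-1}\|x^{t+1}-x^t\|,\qquad 
\eta_k=4\tau_+\rho_k+2\max_{k\le t\le k+\mu(k)}\|\nabla f(x^t)-\nabla f(x^k)\|.$$

**Lemma 1** *For all $k\ge0$ and $\gamma>0$,*

$$\tau_-\rho_k^2\le\mu(k)\big(f(x^k)-f(x^{k+\mu(k)})\big), \tag{4}$$

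$$\omega_\gamma(x^k)\le\max\{\rho_k,\ \gamma\eta_k\}. \tag{5}$$

*Proof* Step 2 gives $\tau_-\|x^{t+1}-x^t\|^2\le f(x^t)-f(x^{t+1})$. Summation and the Cauchy–Schwarz inequality yield (4).

For (5), suppose that $\omega_\gamma(x^k)>\rho_k$, and let $(i,j)$ attain the maximum in the definition of $\omega_\gamma(x^k)$. This pair is violating at $x^k$, so it lies in some $W^t$ with $k\le t<k+\mu(k)$. Since $\|x^{t+1}-x^k\|\le\rho_k$, we still have $x_i^{t+1}<u_i$ and $x_j^{t+1}>l_j$. Thus $e_i-e_j$ is a feasible direction at $x^{t+1}$ for the subproblem of iteration $t$, and stationarity gives

$$\nabla_jf(x^{t+1})-\nabla_if(x^{t+1})\le 2\tau_i(x_i^{t+1}-x_i^t)-2\tau_j(x_j^{t+1}-x_j^t)\le4\tau_+\rho_k .$$

Therefore $\nabla_jf(x^k)-\nabla_if(x^k)\le\eta_k$, which proves (5). □

We divide the iterations into windows by setting $k_0=0$ and $k_{s+1}=k_s+\mu(k_s)$. Window $s$ contains $\mu(k_s)$ indices $t$, and each of them satisfies $\mu(t)\ge\mu(k_s)$. Hence

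$$\Lambda(k)\le\sum_{i=0}^{s}\frac1{\mu(k_i)}\qquad\text{for }k<k_{s+1}. \tag{6}$$

The next result needs only continuous differentiability. Part (i) contains [6, Proposition 6], because $r_k\to0$. Part (ii) adapts the quasi-cyclic argument of [12].

**Proposition 3**

(i) *If $x^k\to\bar x$ and $\mu(k)r_k\to0$ along the same subsequence, then $\bar x$ is a KKT point.*

(ii) *If $\{x^k\}$ is bounded and $\Lambda(k)\to\infty$, then at least one limit point is a KKT point. If, in addition, $f$ is convex on $\mathcal F$, every limit point solves* (1).

*Proof* Suppose that $x^k\to\bar x$ and $\rho_k\to0$ along a subsequence. Then $\eta_k\to0$ along it, and (5) gives $\omega(\bar x)=0$. In view of (4), this proves (i).

In case (ii), (4) gives $\sum_s\rho_{k_s}^2/\mu(k_s)<\infty$, while (6) gives $\sum_s1/\mu(k_s)=\infty$. So $\liminf_s\rho_{k_s}=0$, and boundedness provides a KKT limit point. If $f$ is convex, this point is optimal, and so $\bar f$ is the optimal value. □

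To handle all limit points in the nonconvex case, we must show that $r_k$ decreases faster than $\mu(k)$ grows. The iterates may lie very close to bounds without reaching them, so $\sigma(x^k)$ need not be small. We therefore apply (2) at an auxiliary projected point. The resulting recursion is of a type familiar from Łojasiewicz analysis [1].

**Proposition 4** *Assume that $\{x^k\}$ is bounded, that property* (L) *holds, and that $\nabla f$ is Hölder continuous with exponent $\alpha\in(0,1]$ on bounded subsets of $\mathcal F$. Then*

$$r_k=O\big(\Lambda(k)^{-\alpha/(2-\alpha)}\big).$$

*Proof* We may assume that $r_k>0$ for all $k$. We first claim that, for some $C$,

$$r_k\le C\rho_k^\alpha\qquad\text{for all large }k. \tag{7}$$

If not, there is a subsequence along which $\rho_k^\alpha/r_k\to0$ and $x^k\to\bar x$. Along it, choose $\varepsilon_k>0$ with $\varepsilon_k\ge\rho_k$ and $\varepsilon_k^\alpha/r_k\to0$. In particular $\varepsilon_k\to0$. Set

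$$\gamma_k=\varepsilon_k^{1-\alpha},\qquad y^k=P(x^k-\gamma_k\nabla f(x^k)).$$

Hölder continuity gives $\eta_k=O(\varepsilon_k^\alpha)$. By (5) and Proposition 1, $\|y^k-x^k\|=O(\varepsilon_k)$, so $y^k\to\bar x$. Since $(x^k-y^k)/\gamma_k-\nabla f(x^k)\in\mathcal N(y^k)$, we have

$$\sigma(y^k)\le\|\nabla f(y^k)-\nabla f(x^k)\|+\|x^k-y^k\|/\gamma_k=O(\varepsilon_k^\alpha).$$

Using (2) and $f(\bar x)=\bar f$, we obtain

$$r_k=\big(f(x^k)-f(y^k)\big)+\big(f(y^k)-f(\bar x)\big)\le O(\varepsilon_k)+O(\varepsilon_k^\alpha).$$

This contradicts the choice of $\varepsilon_k$ and proves (7).

Let $p=(2-\alpha)/\alpha$, so that $p+1=2/\alpha$. By convexity of $r\mapsto r^{-p}$, together with (4) and (7), there are $c>0$ and $s_0$ such that

$$r_{k_{s+1}}^{-p}-r_{k_s}^{-p}\ \ge\ p\,\frac{r_{k_s}-r_{k_{s+1}}}{r_{k_s}^{2/\alpha}}\ \ge\ \frac c{\mu(k_s)}\qquad(s\ge s_0).$$

Let $k_s\le k<k_{s+1}$ with $s\ge s_0$. Every term of the sum in (6) is at most one, so

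$$r_k^{-p}\ge r_{k_s}^{-p}\ge c\sum_{i=s_0}^{s-1}\frac1{\mu(k_i)}\ge c\,(\Lambda(k)-s_0-1).$$

Since also $r_k^{-p}\ge r_0^{-p}>0$, it follows that $\Lambda(k)=O(r_k^{-p})$. □

We can now prove the main convergence result.

**Proposition 5** *Let $\{x^k\}$ be a bounded sequence generated by DAM under* WSS($\mu$), *and let property* (L) *hold.*

(i) *If $\nabla f$ is locally Lipschitz on $\mathcal F$, then*

$$f(x^k)-\bar f=O\Big(\frac1{\Lambda(k)}\Big),\qquad \omega(x^k)=O\bigg(\sqrt{\frac{\mu(k)}{\Lambda(k)}}\bigg).$$

*Consequently, under $(*)$ every limit point is a KKT point. This is the case whenever $\mu(k)=o(k^{1/3})$.*

(ii) *If $\nabla f$ is Hölder continuous with exponent $\alpha\in(0,1]$ on bounded subsets of $\mathcal F$, and $\mu(k)^{2-\alpha}=o(\Lambda(k)^\alpha)$, then every limit point is a KKT point. This is the case whenever $\mu(k)=o(k^{\alpha/(2+\alpha)})$.*

*Proof* In (i), the first estimate is Proposition 4 with $\alpha=1$. Moreover $\eta_k=O(\rho_k)$, so Lemma 1 gives $\omega(x^k)^2=O(\rho_k^2)=O(\mu(k)r_k)$. This is the second estimate, and the conclusion follows from the continuity of $\omega$.

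In (ii), Proposition 4 gives $\mu(k)r_k\to0$, and Proposition 3(i) applies.

Finally, monotonicity of $\mu$ gives $\Lambda(k)\ge(k+1)/\mu(k)^2$. Hence

$$\frac{\mu(k)^{2-\alpha}}{\Lambda(k)^\alpha}\le\frac{\mu(k)^{2+\alpha}}{(k+1)^\alpha},$$

which proves the last assertion of both parts. □

*Remark 1* Boundedness of the iterates, which [6] does not require, is automatic when $\{x\in\mathcal F:f(x)\le f(x^0)\}$ is bounded. In particular, Proposition 5(i) applies to every quadratic objective, convex or not, on a bounded feasible set.

## 4 Sharpness of the conditions on the waiting times

In the examples all $a_i$ equal $1$ and $\tau=1/4$. Any other $\tau>0$ is covered by multiplying the objective by $4\tau$. All working sets are pairs, and a move $t(e_i-e_j)$ has proximal cost $t^2/2$. If the selected pair is not violating in either order, then $x^{k+1}=x^k$ is allowed in Step 2. We call this a *null step*.

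**A quadratic program** Consider the nine variables $x_0,z,w\in[-10,10]$ and $y_1,y_2,y_3,h_1,h_2,v\in[0,1/16]$, constrained to have sum zero, with objective

$$\begin{aligned}f={}&y_1(30+z)+y_2(30+w)+y_3\Big(30+\frac{z+w}2\Big)\\&+h_1(20-z-2w)+h_2(20-2z-w)+v(1-2z+2w).\end{aligned} \tag{8}$$

As in Powell's cycling examples [9], variables will be selected at moments when little can be gained from them. Here a small, expensive mass circulates among the $y_i$, and each $y_i$ is paired with the cheap variable $x_0$ only while it is empty.

**Proposition 6** *Let $\mu$ be any waiting function. In each of the following cases there are an integer $C$ and a run of DAM on* (8) *that satisfies* WSS($C\mu$) *and has the stated property.*

(i) *If $\Lambda$ is bounded, no limit point is a KKT point.*

(ii) *If $\Lambda(k)\to\infty$, the iterates do not converge, and $f(x^k)-\bar f\ge c/\Lambda(k)$ for some $c>0$ and all $k$.*

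(iii) *If $(*)$ fails, some limit point is not a KKT point.*

*Proof* Replacing $\mu$ by $8\mu$, we may assume that $\mu\ge8$. We shall always have $v=0$. The partial derivatives with respect to $y_i,h_i,v$ are the parentheses in (8), and

$$\nabla_{x_0}f=0,\qquad\nabla_zf=y_1+\tfrac12y_3-h_1-2h_2,\qquad\nabla_wf=y_2+\tfrac12y_3-2h_1-h_2 .$$

The function $f$ is affine in $(x_0,z,w)$ when the other variables are fixed. It is also affine in $(x_0,y_1,y_2,y_3,h_1,h_2,v)$ when $z,w$ are fixed. Take two variables $i,j$ from one of these lists, with $\nabla_jf>\nabla_if$. Unless an upper bound intervenes, the solution of (3) on this pair moves the amount

$$\min\{\nabla_jf-\nabla_if,\ x_j-l_j\}$$

from $j$ to $i$. We denote this iteration by $j\to i$. No upper bound will be reached.

*Cycles.* Call a feasible point *balanced*, with parameters $(m,h,\delta)$, if

$$y_1=y_2=m/2,\qquad h_1=h_2=h/2,\qquad y_3=v=0,\qquad |w-z|=\delta .$$

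Here $h\in\{0,m\}$, and both $m\le1/32$ and $N=m/\delta\ge4$ are integer powers of two. From a balanced point with $w-z=\delta$, a *half-cycle* consists of three parts.

1. Perform $y_2\to y_1$ exactly $N/2-1$ times, each moving $\delta$. Perform $y_2\to y_3$ twice, each moving $\delta/2$. If $h=m$, perform $h_2\to h_1$ exactly $N/2$ times, each moving $\delta$. Now $(y_1,y_2,y_3)=(m-\delta,0,\delta)$ and $(h_1,h_2)=(h,0)$, so
$$\nabla_zf=m-h-\delta/2,\qquad\nabla_wf=\delta/2-2h.$$

2. With $k$ the current iteration, let $\nu=4$ if $\mu(k)\le N$, and $\nu=3$ otherwise. If $h=0$, perform $w\to x_0$ exactly $\nu$ times. If $h=m$, perform $x_0\to z$ exactly $\nu$ times. Each iteration moves $\delta/2$. Afterwards $z-w=\delta'$, where $\delta'=\delta$ for $\nu=4$ and $\delta'=\delta/2$ for $\nu=3$.

3. Repeat $y_3\to y_2$, which moves $\delta'/2$, until $y_3=0$. Then repeat $y_1\to y_2$ until $y_1=y_2$, and $h_1\to h_2$ until $h_1=h_2$. These iterations move $\delta'$, of which $m/2-\delta$ and $h/2$ are integer multiples.

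The result is balanced, with parameters $(m,h,\delta')$ and $z>w$. On $v=0$, the objective is invariant under the simultaneous exchange $z\leftrightarrow w$, $y_1\leftrightarrow y_2$, $h_1\leftrightarrow h_2$. A *cycle* is a half-cycle followed by one with these roles exchanged. It takes $O(N)$ iterations and ends at a balanced point with $w>z$ and $N\ge8$. It lowers $z$ if $h=0$ and raises $z$ if $h=m$, in both cases by at most $2\delta$.

*Phases.* Start at the balanced point with $m=1/32$, $h=0$, $\delta=m/4$, $z=1$ and $w=1+\delta$.

A *descending phase* repeats cycles with $h=0$ until one ends with $z\le0$. We then perform $y_1\to h_2$, which empties $y_1$, followed by $N/4$ iterations $y_2\to y_1$ and $N/4$ iterations $h_2\to h_1$. This gives a balanced point with parameters $(m/2,m/2,\delta)$.

An *ascending phase* now repeats cycles until one ends with $z\ge1$. The iterations $h_1\to x_0$ and $h_2\to x_0$ then empty $h_1$ and $h_2$, and the next descending phase begins. We do not exclude that some phase lasts forever.

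*Excursions.* For (iii) only, we occasionally insert an *excursion* immediately before a cycle. If $h=0$, we perform $w\to x_0$ and then $z\to x_0$, each $2/m$ times, moving $m/2$ per iteration. If $h=m$, we perform $x_0\to z$ and then $x_0\to w$, each $1/m$ times, moving $m$ per iteration. Both $z$ and $w$ are shifted by one in the direction of the phase, and the parameters $(m,h,\delta)$ are preserved. Halfway through, $z-w=1-\delta$ and $\nabla_vf\le-1/2$. At that point the pair $(v,x_0)$ gives

$$\omega(x^k)\ge1/16. \tag{9}$$

*Feasibility and selection of all pairs.* The stopping rules for the phases keep $z,w$ in $[-2,3]$, with or without excursions. Hence $x_0\in[-7,5]$, and all $y_i,h_i$ are at most $1/32$. Moreover,

$$\nabla_{y_i}f\in[28,33],\qquad\nabla_{h_i}f\in[11,26].$$

These bounds justify the emptying iterations above. During cycles we also have $\nabla_vf\in[1/2,3/2]$ and $|\nabla_zf|,|\nabla_wf|\le1/16$. Thus the groups

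$$\{y_1,y_2,y_3\},\qquad\{h_1,h_2\},\qquad\{v\},\qquad\{x_0,z,w\}$$

are listed in strictly decreasing order of their partial derivatives.

Every variable of the first three groups vanishes at some moment of each cycle. At that moment we insert null steps pairing it with all variables of later groups. We also insert a null step on $\{z,w\}$ at a balanced point, where $\nabla_zf=\nabla_wf$, and one on $\{h_1,h_2\}$ if $h=0$. The other pairs already occur in parts 1–3. So every cycle selects every pair, and still takes $O(N)$ iterations.

The number $N$ increases only by doubling, and only when $N<\mu(k)$. Hence $N\le2\mu(k)$ at every iteration $k$. Apart from a possible excursion, the first cycle that starts at or after $k$ therefore ends within $O(\mu(k))$ iterations. In particular, the run without excursions satisfies WSS($C\mu$) for some $C$.

*The remaining mass.* Let $m_k$ be the value of $y_1+y_2+y_3$ at $x^k$. Pairing $x_0$ with the largest $y_i$, and using $h_1+h_2\le m_k$, we get

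$$\omega(x^k)\ge m_k/3>0,\qquad 28\,m_k\le f(x^k)\le59\,m_k. \tag{10}$$

Consider a completed descending phase with mass $m$ and no excursion. It lowers $z$ by at least one, so the initial values $\delta$ of its half-cycles have sum at least $1/2$. Each half-cycle with $\nu=3$ halves $\delta$, so these contribute at most $m/2\le1/4$ to the sum. Over the half-cycles with $\nu=4$ we therefore have

$$\sum\frac1N=\frac1m\sum\delta\ge\frac1{4m}.$$

Part 1 of such a half-cycle contains at least $N/2$ iterations $t$ with $\mu(t)\le N$, and they add at least $1/(2N)$ to $\Lambda$. Thus $\Lambda\ge1/(8m)$ at the end of the phase. Until the next descending phase ends, the mass is at least $m/2$. We conclude that

$$m_k\ge\frac1{16\Lambda(k)} \tag{11}$$

whenever the last descending phase completed before $k$ contained no excursion. Before the first one is completed, $m_k=1/32$.

*Proof of* (i) *and* (ii). Use no excursions. If $\Lambda$ is bounded, (10) and (11) keep $\omega(x^k)$ away from zero, which proves (i).

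If $\Lambda(k)\to\infty$, Proposition 3(ii) provides a KKT limit point. Since $m_k$ is nonincreasing, (10) forces $m_k\to0$ and $\bar f=0$. The lower bound in (ii) now follows from (10) and (11). Moreover, every phase ends, so $z$ is infinitely often at most $0$ and infinitely often at least $1$.

*Proof of* (iii). There is $c>0$ such that $\mu(k)\ge c\Lambda(k)$ for infinitely many $k$. Repeat the following procedure.

- Wait until a new descending phase has been started and completed.
- Then wait for an index $k^*$ with $\mu(k^*)\ge c\Lambda(k^*)$.
- Complete the first cycle that starts at or after $k^*$, and insert an excursion before the next cycle.

Estimate (11) holds at $k^*$, and at most two changes of phase occur between $k^*$ and the excursion. So the excursion has length at most

$$16/m_{k^*}\le256\,\Lambda(k^*)\le(256/c)\,\mu(k^*).$$

It can delay the first cycle that starts at or after $k$ only if $k>k^*$, and then its length is $O(\mu(k))$. Hence WSS($C\mu$) still holds for some $C$.

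If some phase lasts forever, $m_k$ is eventually constant, and by (10) no limit point is a KKT point. Otherwise there are infinitely many excursions. Then (9) and compactness give a limit point with $\omega\ge1/16$. □

*Remark 2* For constant $\mu$, part (ii) concerns the original setting of [6]. Even there, the iterates can fail to converge on a quadratic program, with $f(x^k)-\bar f$ of exact order $1/k$. Thus the conclusion of Proposition 5 cannot be strengthened to convergence of the whole sequence.

**General smooth objectives** The next example shows that property (L) cannot be omitted.

**Proposition 7** *For every unbounded waiting function $\mu$, there are a problem* (1) *with $n=4$, a compact feasible set and $f\in C^\infty$, and a run of DAM satisfying* WSS($7\mu$) *that has a limit point which is not a KKT point.*

*Proof* Let $\theta:\mathbb R\to[0,1]$ be smooth, supported in $(1,3/2)$, and equal to one on $[9/8,11/8]$. For $j\ge4$ choose $\varepsilon_j>0$ with $\varepsilon_j(1+2^j\|\theta'\|_\infty)\le\frac12e^{-2^j}$. Then choose $\chi_j\in(0,1]$ so small that $T_j=2^{-j}/(10\chi_j)$ is at least $7$ and $\mu(k)\ge1/\varepsilon_j$ for all $k\ge T_j-7$.

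Set $\varphi=\psi=0$ on $z\le0$. For $z>0$ define

$$\psi(z)=\sum_{j\ge4}(-1)^j\varepsilon_j\theta(2^jz),\qquad
\varphi(z)=\int_0^ze^{-1/t}\Big(1-\sum_{j\ge4}(1-\chi_j)\,\theta(2^jt-\tfrac12)\Big)dt .$$

All derivatives of these functions tend to zero as $z\downarrow0$, so both are $C^\infty$. The bumps have disjoint supports. Hence $\varphi'(z)>0$ for $z>0$, and $|\psi|+|\psi'|\le\varphi'/2$ everywhere. On $I_j=2^{-j}[9/8,11/8]$ we have $\psi=(-1)^j\varepsilon_j$, and on $J_j=2^{-j}[13/8,15/8]$ we have $\varphi'\le\chi_j$.

Take $x_0\in[-5,5]$, $z\in[-1,1]$ and $w,v\in[0,1]$, with sum zero, and let

$$f=\varphi(z)+w\psi(z)+v\big(16(w-\tfrac12)^2-1\big).$$

Start from $z=1/8$ and $w=v=0$. The *regular* iterations run cyclically through the six pairs, beginning with $\{z,x_0\}$ and then $\{w,x_0\}$. On pairs without $v$ we take a global minimizer of (3). On pairs with $v$ we take null steps, which are justified below. When $z$ first enters $I_j$, we insert $\lceil1/\varepsilon_j\rceil$ extra iterations on $\{w,x_0\}$. They carry $w$, in steps of at most $\varepsilon_j$, to $0$ for even $j$ and to $1$ for odd $j$.

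For $v=0$, both $\nabla_zf-\nabla_{x_0}f$ and $\nabla_zf-\nabla_wf$ lie in $[\varphi'(z)/2,\,3\varphi'(z)/2]$. An iteration on $\{z,x_0\}$ or $\{z,w\}$ therefore replaces $z$ by $z^+=z-t$ with $0\le t\le2\varphi'(z^+)$. This implies $z^+>0$, and $t\le z^+/100$ because $z^+\le1/8$. On $\{z,x_0\}$ no bound is active, so there we also have $t\ge\varphi'(z^+)/2\ge|\psi(z^+)|$. In particular $z\downarrow0$.

A regular iteration on $\{w,x_0\}$ moves $w$ by at most $|\psi(z)|$, which is at most the decrease of $z$ in the preceding iteration on $\{z,x_0\}$. An iteration on $\{z,w\}$ moves $w$ and $z$ by the same amount. So the regular iterations move $w$ by at most $1/8$ in total, and during them $w$ is within $1/8$ of $\{0,1\}$. Then $\nabla_vf\ge5/4$ exceeds the other partial derivatives, which justifies the null steps.

A step ending below $2^{1-j}$ has length at most $2^{-j}/50$, whereas $I_j$ and $J_j$ have length $2^{-j}/4$. Thus $z$ enters every $I_j$. Before that, the steps ending in $J_j$ cover a length of at least $2^{-j}/5$. Each has length at most $2\chi_j$, so there are at least $T_j$ of them.

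Consequently, from any index $k$, at most one insertion intervenes before six regular iterations have been made. If it is the insertion for $I_j$, then $k\ge T_j-7$, so its length is at most $\mu(k)$. This proves WSS($7\mu$).

Finally, the insertions produce the limit point $(x_0,z,w,v)=(-\frac12,0,\frac12,0)$. There $\nabla_vf=-1$, so the pair $(v,x_0)$ is violating. □

**The admissible waiting functions** Call $\mu$ *admissible* for a class of problems if the following holds for every problem in the class and every positive integer $C$: all limit points of every bounded run of DAM satisfying WSS($C\mu$) are KKT points.

**Proposition 8** *Let $\mu$ be a waiting function.*

(i) *For the class of all problems with a $C^1$ objective, or with a $C^\infty$ objective, $\mu$ is admissible if and only if it is bounded.*

(ii) *For the class of problems with a locally Lipschitz gradient and property* (L), *$\mu$ is admissible if and only if $(*)$ holds. The same is true for the classes of analytic, polynomial and quadratic objectives.*

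*Proof* Part (i) follows from Propositions 3(i) and 7. Condition $(*)$ is unchanged when $\mu$ is multiplied by a constant. So part (ii) follows from Propositions 2, 5(i) and 6(iii). □

For $\mu(k)=\lceil(k+1)^\beta\rceil$ with $\beta\ge0$, condition $(*)$ means $\beta<1/3$, while $\Lambda(k)\to\infty$ means $\beta\le1/2$.

**Convex objectives** By Proposition 3(ii), convexity makes all exponents $\beta\le1/2$ admissible. For convex $C^1$ objectives this range cannot be enlarged.

**Proposition 9** *If $\beta>1/2$, then $\lceil(k+1)^\beta\rceil$ is not admissible for the class of problems whose objective is $C^1$ and convex on $\mathcal F$.*

*Proof* Choose $p\in(1,2]$ with $p^2/(p^2+1)\le\beta$. Take $y_1,y_2\in[0,2]$ and $z,w\in[-2,2]$, with sum one. Near $\mathcal F$ let

$$f=y_1+y_2+(z-w)_+^p(1+y_1)^{1-p}+(w-z)_+^p(1+y_2)^{1-p},$$

and extend $f$ to $\mathbb R^4$ with a smooth cutoff. The last two terms are perspectives of $t\mapsto t_+^p$ composed with affine maps. So $f$ is $C^1$ and convex on $\mathcal F$, and its minimum there is zero.

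Let $\delta_s=(s+s_0)^{-p}$, where $s_0$ is so large that $\sum_{s\ge0}\delta_s<1/2$ and the estimates below hold. Start from $(y_1,y_2,z,w)=(0,1,\delta_0/2,-\delta_0/2)$. Suppose that round $s$ begins with

$$y_1=0,\qquad 1-\sum_{i=1}^s\delta_i\le y_2\le1,\qquad \delta:=z-w\in[\delta_s/2,\delta_s].$$

It consists of the following iterations, whose subproblems are strictly convex.

1. Select $\{y_1,y_2\}$ until $y_2\le\delta_{s+1}$. Each iteration moves $(p-1)\delta^p(1+y_1)^{-p}$ from $y_2$ to $y_1$, where $y_1$ denotes the new value. This takes $\Theta(\delta_s^{-p})$ iterations and ends with $y_2>\delta_{s+1}-\delta_s^p>0$.
2. Select $\{z,w\}$. The new difference $\delta'=z-w$ solves $\delta'+4p(\delta')^{p-1}(1+y_1)^{1-p}=\delta$. Hence $0<\delta'\le\delta/3$.
3. Select $\{y_2,w\}$. As $y_2$ decreases to zero, $\nabla_{y_2}f-\nabla_wf=1+O(\delta_s^{p-1})$ exceeds $\delta_{s+1}$, so $y_2$ is emptied. Now $w-z\in[\delta_{s+1}-\delta_s^p-\delta_s/3,\ \delta_{s+1}]\subseteq[\delta_{s+1}/2,\ \delta_{s+1}]$.
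4. Take a null step on $\{y_2,z\}$.

Round $s+1$ can now begin, with the roles $y_1\leftrightarrow y_2$ and $z\leftrightarrow w$ exchanged. Two consecutive rounds select all six pairs. Round $s$ has length $\Theta(s^{p^2})$ and starts at an iteration of order $s^{p^2+1}$. So the waiting times are $O(k^{p^2/(p^2+1)})$. However, $f(x^k)\ge y_1+y_2\ge1/2$ for all $k$. By convexity, no limit point is a KKT point. □

## 5 Conclusion

For bounded iterates, a locally Lipschitz gradient and property (L), the fixed waiting time of [6] can be replaced by any nondecreasing $\mu$ satisfying $(*)$. Up to constant factors in $\mu$, this condition is exact already for quadratic objectives, and the rate $1/\Lambda(k)$ for the objective values is attained.

We have not determined whether boundedness of the iterates can be removed from Proposition 5, or whether its Hölder version is optimal for $\alpha<1$. The optimality of the exponent $1/2$ is proved for the whole convex $C^1$ class, and is not claimed for narrower classes such as convex quadratics.

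## Appendix

*Proof of Proposition 1* Let $y=P(x-\gamma\nabla f(x))$, and suppose that $d=y-x\ne0$. Let $d_i$ be a largest and $d_j$ a smallest component of $d$. The components sum to zero, so

$$\min\{d_i,-d_j\}\ge\frac{\|d\|_1}{2n}\ge\frac{\|d\|}{2n}.$$

Since $y_i>l_i$ and $y_j<u_j$, the direction $e_j-e_i$ is feasible at $y$. Optimality of the projection gives $(d+\gamma\nabla f(x))'(e_j-e_i)\ge0$, that is,

$$\gamma(\nabla_jf(x)-\nabla_if(x))\ge d_i-d_j.$$

Also $u_i-x_i\ge d_i$ and $x_j-l_j\ge-d_j$. Hence $\omega_\gamma(x)\ge\|d\|/(2n)$. □

*Proof of Proposition 2* In case (i), for every $\xi\in\mathcal N(y)$ we have $f(y)-f(\bar x)\le(\nabla f(y)+\xi)'(y-\bar x)$. So (2) holds with $c=1$ on the unit ball around $\bar x$.

In case (ii), put $r=f(y)-f(\bar x)$. Only $r>0$ needs attention. By definition, there is a continuous concave function $\phi$ with $\phi(0)=0$, differentiable at small positive arguments, such that $\phi'(r)\sigma(y)\ge1$ for all such feasible $y$ near $\bar x$. Concavity gives

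$$r\le r\phi'(r)\sigma(y)\le\phi(r)\sigma(y),$$

and $\phi(r)\le1$ for $y$ near $\bar x$.

In case (iii), the sum of $f$ and the indicator function of $\mathcal F$ is subanalytic, has a closed domain, and is continuous on that domain. For such a function, [3, Theorem 3.1] gives at each critical point $\bar x$ an exponent $\vartheta\in[0,1)$ and a constant $c$ such that $|f(y)-f(\bar x)|^\vartheta\le c\,\sigma(y)$ for feasible $y$ near $\bar x$ with $f(y)\ne f(\bar x)$. This implies (2). Near a noncritical point, $\sigma$ is bounded away from zero because $\mathcal N$ has a closed graph, so (2) holds there as well. □

## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Beck, A.: The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. J. Optim. Theory Appl. **162**, 892–919 (2014)
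3. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17**, 1205–1223 (2007)
4. Cristofari, A.: An almost cyclic 2-coordinate descent method for singly linearly constrained problems. Comput. Optim. Appl. **73**, 411–452 (2019)
5. Lee, J., Yun, S.: Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460
6. Lucidi, S., Palagi, L., Risi, A., Sciandrone, M.: A convergent decomposition algorithm for support vector machines. Comput. Optim. Appl. **38**, 217–234 (2007)
7. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
8. Patrascu, A., Necoara, I.: Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. J. Glob. Optim. **61**, 19–46 (2015)
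9. Powell, M.J.D.: On search directions for minimization algorithms. Math. Program. **4**, 193–201 (1973)
10. Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., She, J.: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169
11. Sun, T., Hannah, R., Yin, W.: Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494
12. Tseng, P., Bertsekas, D.P.: Relaxation methods for problems with strictly convex separable costs and linear constraints. Math. Program. **38**, 303–321 (1987)
13. Tseng, P., Yun, S.: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. J. Optim. Theory Appl. **140**, 513–535 (2009)
14. Xu, Y., Yin, W.: A globally convergent algorithm for nonconvex optimization based on block coordinate update. J. Sci. Comput. **72**, 700–734 (2017)
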